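# Finite-Sample Guarantees of Markovian Stochastic Approximation by Splitting the Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the finite-sample bounds of Chen, Maguluri, Shakkottai, and Shanmugam for Markovian stochastic approximation (SA) under a contraction in an arbitrary norm. The proof covers all of their step size regimes, with their constants and their step size condition. We write the error as the sum of two explicit sequences, measure one in the contraction norm and the other in a smooth norm, and send all of the noise to the second. The negative drift is then an instance of the triangle inequality, and no Moreau envelope is needed. One induction, containing one telescoping sum, handles the Markovian noise. As a byproduct, the logarithmic factors in the bounds for diminishing step sizes disappear.

**Keywords:** Markovian stochastic approximation • finite-sample analysis • arbitrary norm contraction • error splitting

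## 1. Introduction

Many problems in optimization and reinforcement learning (RL) ask for the fixed point of an operator that can be observed only through noisy samples. The standard method is stochastic approximation (Robbins and Monro 1951). When the samples come from one trajectory of a Markov chain, the algorithm reads

$$x_{k+1}=x_k+\alpha_k\big(F(x_k,Y_k)-x_k+w_k\big).\tag{1}$$

Here $x_0\in\mathbb R^d$ is given, $\alpha_k>0$ is the step size, and $w_k$ is a martingale difference noise. The chain $\{Y_k\}$ has a finite state space $\mathcal Y$ and stationary distribution $\mu_Y$. The averaged operator $\bar F(x)=\mathbb E_{Y\sim\mu_Y}[F(x,Y)]$ is a contraction in some norm $\|\cdot\|_c$, with fixed point $x^*$.

Chen et al. (2024, Theorem 1) proved explicit bounds on $\mathbb E[\|x_k-x^*\|_c^2]$ and deduced guarantees for $Q$-learning, $V$-trace, and temporal difference (TD) learning. Any proof must deal with two obstacles: $\|\cdot\|_c^2$ need not be smooth, and the noise is both correlated in time and able to grow with the iterate. Our aim is to do so by the simplest possible means.

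### 1.1. Main Contributions

**1.1.1. A Shorter Proof of the Full Theorem.** Our argument removes four ingredients of the original proof:

- the generalized Moreau envelope, together with the proofs that it is smooth and is a squared norm (their Proposition 1);
- the drift inequality for its gradient (their Lemma 2);
- the two-sided estimate of the iterates over every mixing window (their Lemma 4);
- the evaluation of a sum of products in each step size regime (their Online Appendix 1.8).

We use the Cauchy–Schwarz and triangle inequalities, the definitions of smoothness and of the mixing time, and one induction.

**1.1.2. Sharper Bounds.** The argument bounds the error by the maximum of a bias term and a variance term, rather than by their sum. For diminishing step sizes, the growing mixing time $t_k$ in the variance term is replaced by a constant. In two regimes, the variance term can be dropped.

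### 1.2. Summary of Our Technical Approach

**1.2.1. Handling the Norm.** A Lyapunov function has to be smooth only in the directions in which noise acts. We therefore write $x_k-x^*=a_k+b_k$, let the noise enter only through $b_k$, and track $\|a_k\|_c^2+\|b_k\|_s^2/\theta$, where $\|\cdot\|_s$ is a smooth norm and $\theta>0$. The vector $\bar F(x_k)-x^*$ is shared between the two sequences in a fixed proportion, chosen so that the pair contracts.

**1.2.2. Handling the Markovian Noise.** The drift inequality leaves one first-order term $\psi_k(Y_k)$, where $\psi_k$ is a slowly changing random function with $\mu_Y$-mean zero. We expand $\psi_k$ into its increments over past blocks of fixed length. Mixing discounts each increment geometrically in its age, and the induction hypothesis bounds its size.

### 1.3. Related Literature

The generalized Moreau envelope was brought to SA by Chen et al. (2020) and applied to Markovian noise by Chen et al. (2024). Chen and Maguluri (2026) survey the method. Up to scaling, the envelope is the minimum of our Lyapunov function over all splittings of the error, so the form of our function is due to these works. Our observation is that one explicit splitting does as well as the minimizing one.

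Separating an averaged noise sequence from the iterate is an old device (Tsitsiklis 1994, Wainwright 2019). Bravo and Cominetti (2024) used it for nonexpansive maps, and Blaser and Zhang (2024) extended their analysis to Markovian noise through the Poisson equation.

The closest work to ours is Chandak (2026), who used noise averaging and induction to give an envelope-free analysis for contractions in arbitrary norms. His mean-square theorem treats martingale noise and step sizes $\alpha/(k+h)$ with large $\alpha$. It estimates the noise average and the remainder in separate stages. For contraction factor $\beta$, this gives a variance term of order $\alpha_k/(1-\beta)^2$ even in the Euclidean norm, where Chen et al. (2024) obtain one power of $1/(1-\beta)$. Noise averaging corresponds to $\lambda=1$ in our construction. Tuning $\lambda$ and estimating the two parts jointly merges the stages and avoids the loss.

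For Markovian noise, the usual tool is to condition on the state one mixing time earlier (Bertsekas and Tsitsiklis 1996, Bhandari et al. 2018, Srikant and Ying 2019). Our telescoping sum repeats this conditioning over all past blocks. Controlling past iterates through an induction hypothesis is the idea of Mitra (2025), who propagated a constant bound for TD learning in the Euclidean norm. We propagate the final bound itself. The other standard tool is the Poisson equation (Benveniste et al. 2012). It also avoids logarithmic factors, and Haque and Maguluri (2024) and Liu et al. (2026) combine it with the Moreau envelope.

## 2. Finite-Sample Analysis of Markovian Stochastic Approximation

We work under the assumptions of Chen et al. (2024). Write $\mathcal F_k=\sigma\big(x_k,\,(x_i,Y_i,w_i)_{i<k}\big)$.

**Assumption 1.** *For some $\beta\in(0,1)$, we have $\|\bar F(x)-\bar F(x')\|_c\le\beta\|x-x'\|_c$ for all $x,x'$.*

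**Assumption 2.** *For some $A_1>0$, we have $\|F(x,y)-F(x',y)\|_c\le A_1\|x-x'\|_c$ for all $x,x',y$.*

**Assumption 3.** *The transition matrix $P_Y$ of $\{Y_k\}$ is irreducible and aperiodic.*

**Assumption 4.** *For some $A_2,B_2>0$ and all $k$, we have $\mathbb E[w_k\mid\mathcal F_k]=0$ and $\|w_k\|_c\le A_2\|x_k\|_c+B_2$.*

As usual, and as in the conditioning step of the original proof, the Markov property is understood relative to the history of the algorithm: $\mathbb P(Y_{k+1}=y\mid\mathcal F_k,Y_k)=P_Y(Y_k,y)$. Set

$$A=A_1+A_2+1,\qquad B=\max_y\|F(0,y)\|_c+B_2,$$

$$c_1=(\|x_0-x^*\|_c+\|x_0\|_c+B/A)^2,\qquad c_2=(A\|x^*\|_c+B)^2.$$

The triangle inequality gives $c_2\le A^2c_1$. Each $x_k$ is a bounded random variable, so all expectations below are finite.

### 2.1. A Norm on Pairs as a Lyapunov Function

Let $\|\cdot\|_s$ be any norm such that $g=\frac12\|\cdot\|_s^2$ is differentiable and $L$-smooth, meaning that

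$$g(x+v)\le g(x)+\langle\nabla g(x),v\rangle+\tfrac L2\|v\|_s^2\quad\text{for all }x,v.$$

Fix $0<\ell_{cs}\le1\le u_{cs}$ with $\ell_{cs}\|\cdot\|_s\le\|\cdot\|_c\le u_{cs}\|\cdot\|_s$. The constants of Chen et al. (2024) are

$$\varphi_1=\frac{1+\theta u_{cs}^2}{1+\theta\ell_{cs}^2},\qquad\varphi_2=1-\beta\sqrt{\varphi_1},\qquad\varphi_3=114\kappa,\quad\text{where }\kappa=\frac{L(1+\theta u_{cs}^2)}{\theta\ell_{cs}^2}.$$

Here $\theta>0$ is any number for which $\varphi_2>0$. Since $\nabla g(0)=0$, smoothness at $x=0$ forces $L\ge1$. Hence $\kappa\ge1$, $\varphi_1\ge1$, and $\varphi_2<1$.

Define a norm $N$ on $\mathbb R^d\times\mathbb R^d$ by

$$N(a,b)^2=(1+\theta u_{cs}^2)\|a\|_c^2+G(b),\qquad G(b)=\frac{1+\theta u_{cs}^2}{\theta}\|b\|_s^2,$$

and split a vector $v$ into the pair

$$Jv=(\lambda v,(1-\lambda)v),\qquad\lambda=\frac1{1+\theta\ell_{cs}^2}.$$

**Proposition 1.** *For all $a,b,b',v\in\mathbb R^d$:*

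1. $\|a\|_c+\|b\|_c\le N(a,b)$;
2. $N(Jv)\le\sqrt{\varphi_1}\,\|v\|_c$;
3. $|\langle\nabla G(b)-\nabla G(b'),v\rangle|\le2\kappa\|b-b'\|_c\|v\|_c$, *and* $\nabla G(0)=0$.

*Proof.* Part 1 is the Cauchy–Schwarz inequality applied to $1\cdot\|a\|_c+(u_{cs}\sqrt\theta)(\|b\|_s/\sqrt\theta)$. Part 2 follows from $\|v\|_s\le\|v\|_c/\ell_{cs}$ and the identity $\lambda^2+(1-\lambda)^2/(\theta\ell_{cs}^2)=\lambda$.

Part 3 is the standard fact that a smooth convex function has a Lipschitz gradient. Convexity and smoothness give

$$G(b)+\langle\nabla G(b),b'+v-b\rangle\le G(b'+v)\le G(b')+\langle\nabla G(b'),v\rangle+\kappa\|v\|_c^2,$$

and also $G(b')\le G(b)+\langle\nabla G(b),b'-b\rangle+\kappa\|b-b'\|_c^2$. Therefore $\langle\nabla G(b)-\nabla G(b'),v\rangle\le\kappa(\|b-b'\|_c^2+\|v\|_c^2)$. Take $\|v\|_c=\|b-b'\|_c$ and use linearity in $v$. ∎

### 2.2. Establishing a One-Step Inequality

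For $\delta>0$, let

$$t_\delta=\min\Big\{n\ge1:\max_y\|P_Y^n(y,\cdot)-\mu_Y\|_{TV}\le\delta\Big\}.$$

Write $t_k=t_{\alpha_k}$, $\alpha_{i,j}=\sum_{k=i}^j\alpha_k$, and $K=\min\{k:k\ge t_k\}$. We consider step sizes with $K<\infty$. This includes all those in Theorem 1, because $t_\delta=\mathcal O(\log(1/\delta))$ (Levin and Peres 2017).

**Condition 1.** *The step sizes are nonincreasing, and $\alpha_{k-t_k,k-1}\le\min\big(\frac{\varphi_2}{\varphi_3A^2},\frac1{4A}\big)$ whenever $k\ge t_k$.*

We need this inequality only at $k=K$. Minimality of $K$ gives $K-1<t_{K-1}\le t_K\le K$, so $t_K=K$. Thus the block sums $S_j=\alpha_{j,j+K-1}$, which are nonincreasing, satisfy

$$\varphi_3A^2S_j\le\varphi_2\qquad\text{and}\qquad\alpha_j\le S_j\le\frac1{114A}\qquad(j\ge0).\tag{2}$$

We now split the error. Let $\Delta(x,y)=F(x,y)-\bar F(x)$, and let $\zeta_k=\Delta(x_k,Y_k)+w_k$ be the total noise. Define pairs $z_k=(a_k,b_k)$ by $z_k=J(x_k-x^*)$ for $k\le K$, and by

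$$z_{k+1}=\underbrace{(1-\alpha_k)z_k+\alpha_kJ(\bar F(x_k)-x^*)}_{\text{Expected update}}+\underbrace{\alpha_k(0,\zeta_k)}_{\text{Noise}}\qquad(k\ge K).\tag{3}$$

Each $z_k$ is $\mathcal F_k$-measurable. Adding the two components of (3) and comparing with (1) shows that $a_k+b_k=x_k-x^*$ for all $k$. With $N_k=N(z_k)$, Proposition 1(1) gives

$$\|x_k-x^*\|_c\le N_k\qquad\text{and}\qquad\|b_k\|_c\le N_k.\tag{4}$$

Finally, put

$$R_k=AN_k+\sqrt{c_2},\qquad\psi_k(y)=\langle\nabla G(b_k),\Delta(x_k,y)\rangle.$$

The random function $\psi_k:\mathcal Y\to\mathbb R$ is $\mathcal F_k$-measurable and has $\mu_Y$-mean zero.

**Proposition 2** (Proof in Section 2.4.1). *For all $k\ge K$,*

$$\mathbb E[N_{k+1}^2]\le(1-\varphi_2\alpha_k)^2\,\mathbb E[N_k^2]+\alpha_k\mathbb E[\psi_k(Y_k)]+6\kappa\alpha_k^2\,\mathbb E[R_k^2].\tag{5}$$

*For all $k\ge0$,*

$$\|\psi_k\|_\infty\le2\kappa R_k^2\qquad\text{and}\qquad\|\psi_{k+1}-\psi_k\|_\infty\le9\kappa\alpha_kR_k^2.\tag{6}$$

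### 2.3. Finite-Sample Analysis

The result to be proved is the following.

**Theorem 1** (Chen et al. 2024). *Under Assumptions 1–4 and Condition 1, $\|x_k-x^*\|_c^2\le c_1$ almost surely for $k<K$. For $k\ge K$, the error $E_k=\mathbb E[\|x_k-x^*\|_c^2]$ obeys the following bounds, in which $h>0$.*

*(1) If $\alpha_k\equiv\alpha$, then*

$$E_k\le\varphi_1c_1(1-\varphi_2\alpha)^{k-t_\alpha}+\frac{\varphi_3c_2}{\varphi_2}\alpha t_\alpha.$$

*(2) If $\alpha_k=\alpha/(k+h)$, then*

$$E_k\le\varphi_1c_1\Big(\frac{K+h}{k+h}\Big)^{\varphi_2\alpha}+\begin{cases}\dfrac{8\alpha^2\varphi_3c_2}{1-\varphi_2\alpha}\,\dfrac{t_k}{(k+h)^{\varphi_2\alpha}},&\text{(a) }\alpha<1/\varphi_2,\\[3mm]8\alpha^2\varphi_3c_2\,\dfrac{t_k\log(k+h)}{k+h},&\text{(b) }\alpha=1/\varphi_2,\\[3mm]\dfrac{8e\alpha^2\varphi_3c_2}{\varphi_2\alpha-1}\,\dfrac{t_k}{k+h},&\text{(c) }\alpha>1/\varphi_2.\end{cases}$$

*(3) If $\alpha_k=\alpha/(k+h)^\xi$ with $\xi\in(0,1)$, then*

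$$E_k\le\varphi_1c_1e^{-\frac{\varphi_2\alpha}{1-\xi}\left((k+h)^{1-\xi}-(K+h)^{1-\xi}\right)}+\frac{4\varphi_3c_2\alpha}{\varphi_2}\,\frac{t_k}{(k+h)^\xi}.$$

We obtain all five bounds from one statement. Let $\nu=\varphi_3c_2K/\varphi_2$, and define

$$U_k=\varphi_1c_1\quad(k\le K),\qquad U_{k+1}=\max\{(1-\varphi_2\alpha_k)U_k,\ \nu\alpha_{k+1}\}\quad(k\ge K).\tag{7}$$

**Theorem 2.** *Under Assumptions 1–4 and Condition 1, $\|x_k-x^*\|_c^2\le c_1$ almost surely for $k\le K$, and $E_k\le\mathbb E[N_k^2]\le U_k$ for all $k\ge0$.*

**Remark 1.** Chen et al. (2024) allow $n=0$ in the definition of $t_\delta$. In Theorem 1, this matters only when their $t_k$ vanishes for every $k$. Indeed, otherwise $|\mathcal Y|\ge2$, so a last index $j$ with $t_j=0$ would have $\alpha_j\ge1/2$, and Condition 1 would fail at the first $k>j$ with $k\ge t_k$. In the degenerate case, the convention $t_\delta\ge1$ is necessary. For example, if $d=|\mathcal Y|=1$, $F\equiv0$, and the $w_k$ are independent random signs, then $E_k\ge\alpha^2$ for all $k\ge1$, whereas part (1) with $t_\alpha=0$ would give $E_k\to0$.

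### 2.4. Proof of Theorem 2

We first prove Proposition 2, then bound the Markovian term in (5), and then carry out the induction.

**2.4.1. Establishing the Negative Drift.** Assumptions 2 and 4 give, for every $y$,

$$\|F(x_k,y)\|_c+\|w_k\|_c\le(A-1)\|x_k\|_c+B.\tag{8}$$

By (4) and Assumption 1, both $\|x_k\|_c$ and $\|\bar F(x_k)\|_c$ are at most $N_k+\|x^*\|_c$. Since $R_k=A(N_k+\|x^*\|_c)+B$, it follows that

$$\|\Delta(x_k,y)\|_c,\ \|\zeta_k\|_c\le R_k,\qquad\|x_{k+1}-x_k\|_c\le\alpha_kR_k,\qquad\|b_{k+1}-b_k\|_c\le3\alpha_kR_k.\tag{9}$$

For the last bound, note that $b_{k+1}-b_k$ equals $(1-\lambda)(x_{k+1}-x_k)$ if $k<K$, and $\alpha_k\big(-b_k+(1-\lambda)(\bar F(x_k)-x^*)+\zeta_k\big)$ if $k\ge K$.

Let $k\ge K$. The expected update in (3) is the pair $(a_{k+1},b_{k+1}-\alpha_k\zeta_k)$. By the triangle inequality, Proposition 1(2), and (4), its norm is at most

$$(1-\alpha_k)N_k+\alpha_k\sqrt{\varphi_1}\,\beta N_k=(1-\varphi_2\alpha_k)N_k.$$

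Adding the noise changes only the second component. By convexity, Proposition 1(3), and (9), it changes the squared norm by

$$G(b_{k+1})-G(b_{k+1}-\alpha_k\zeta_k)\le\alpha_k\langle\nabla G(b_{k+1}),\zeta_k\rangle\le\alpha_k\langle\nabla G(b_k),\zeta_k\rangle+6\kappa\alpha_k^2R_k^2.$$

Since $\mathbb E[\langle\nabla G(b_k),w_k\rangle]=0$, taking expectations proves (5).

Now let $k\ge0$. Proposition 1(3) gives $|\psi_k(y)|\le2\kappa\|b_k\|_cR_k\le2\kappa R_k^2$. Moreover,

$$\psi_{k+1}(y)-\psi_k(y)=\langle\nabla G(b_{k+1})-\nabla G(b_k),\Delta(x_k,y)\rangle+\langle\nabla G(b_{k+1}),\Delta(x_{k+1},y)-\Delta(x_k,y)\rangle.$$

The first term has absolute value at most $6\kappa\alpha_kR_k^2$. Because $\Delta(\cdot,y)$ is $A$-Lipschitz, the second has absolute value at most $2\kappa A\|b_{k+1}\|_c\,\alpha_kR_k$. By (2), (4), and (9), $A\|b_{k+1}\|_c\le AN_k+3A\alpha_kR_k\le\frac32R_k$. This proves (6), and hence Proposition 2. ∎

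**2.4.2. Handling the Markovian Noise.** The mixing of the chain enters only through the following lemma.

**Lemma 1.** *Let $k=r+nK$ with $0\le r<K$ and $n\ge1$, and put $j_m=k-mK$. Then*

$$\mathbb E[\psi_k(Y_k)]\le\sum_{m=1}^n(2\alpha_K)^{m-1}\,\mathbb E\|\psi_{j_m+K}-\psi_{j_m}\|_\infty+(2\alpha_K)^n\,\mathbb E\|\psi_r\|_\infty.$$

*Proof.* Suppose that $f:\mathcal Y\to\mathbb R$ has $\mu_Y$-mean zero. Then so does $P_Y^Kf$, and $t_K=K$ gives $\|P_Y^Kf\|_\infty\le2\alpha_K\|f\|_\infty$. If $f$ is also allowed to be random and $\mathcal F_j$-measurable, the Markov property yields, for all $m\ge0$,

$$\mathbb E[f(Y_{j+mK})]=\mathbb E[(P_Y^{mK}f)(Y_j)]\le(2\alpha_K)^m\,\mathbb E\|f\|_\infty.$$

Apply this to each term of $\psi_k=\sum_{m=1}^n(\psi_{j_m+K}-\psi_{j_m})+\psi_r$. The $m$th difference is $\mathcal F_{k-(m-1)K}$-measurable, and $\psi_r$ is $\mathcal F_{k-nK}$-measurable. ∎

**2.4.3. The Induction.** We begin with the properties of $U_k$. From $K\alpha_K\le S_0$ and (2),

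$$\nu\alpha_K\le c_2/A^2\le c_1\le U_K.\tag{10}$$

Hence $U_j\ge\nu\alpha_j$ for all $j\ge K$, and (7) shows that $U_j$ is nonincreasing. Furthermore, for all $j\ge0$,

$$U_{j+K}\ge\tfrac{113}{114}U_j\qquad\text{and}\qquad\varphi_3c_2S_j\le\varphi_2U_j.\tag{11}$$

The first inequality holds because $U_{i+1}\ge(1-\alpha_i)U_i$ for all $i$, so that $U_{j+K}\ge(1-S_j)U_j$. For $j<K$, the second follows from (2) and $c_2\le A^2U_j$. For $j\ge K$, it follows from $S_j\le K\alpha_j$ and $\nu\alpha_j\le U_j$.

*Base case.* Let $\rho=\|x_0\|_c+B/A$ and $k\le K$. If $\|x_i-x_0\|_c\le\rho$ for all $i<k$, then (1), (8), and (2) give

$$\|x_k-x_0\|_c\le\sum_{i<k}\alpha_i(A\|x_i\|_c+B)\le2A\rho S_0\le\rho.$$

Thus $\|x_k-x_0\|_c\le\rho$ for all $k\le K$. For these $k$, we conclude that $\|x_k-x^*\|_c^2\le c_1$ and, by Proposition 1(2), that $N_k^2\le\varphi_1c_1=U_k$.

*Inductive step.* Let $k\ge K$, and suppose that $\mathbb E[N_i^2]\le U_i$ for all $i\le k$. For $j\le i\le k$, we have $\mathbb E[R_i^2]\le2A^2U_j+2c_2$. Since $\kappa=\varphi_3/114$, (2) and (11) give

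$$\kappa S_j\,\mathbb E[R_i^2]\le\tfrac4{114}\varphi_2U_j\qquad(j\le i\le k).\tag{12}$$

We use this to bound the terms in Lemma 1. Summing (6) over a block gives

$$\mathbb E\|\psi_{j_m+K}-\psi_{j_m}\|_\infty\le9\kappa\sum_{i=j_m}^{j_m+K-1}\alpha_i\mathbb E[R_i^2]\le\tfrac{36}{114}\varphi_2U_{j_m}.$$

Since $\alpha_K\le\alpha_r\le S_r$ and $r=j_n$, we also have

$$2\alpha_K\,\mathbb E\|\psi_r\|_\infty\le4\kappa S_r\,\mathbb E[R_r^2]\le\tfrac{16}{114}\varphi_2U_{j_n}.$$

By (11), $U_{j_m}\le(114/113)^mU_k$, and by (2), $\alpha_K\le1/114$. Lemma 1 therefore yields

$$\mathbb E[\psi_k(Y_k)]\le\frac{52}{114}\varphi_2U_k\sum_{m\ge1}\Big(\frac2{114}\Big)^{m-1}\Big(\frac{114}{113}\Big)^m=\frac{52}{111}\varphi_2U_k.$$

Substitute this into (5), and use $\varphi_2\alpha_k\le1/114$ and (12) with $i=j=k$:

$$\mathbb E[N_{k+1}^2]\le\Big[1-2\varphi_2\alpha_k+\Big(\frac1{114}+\frac{52}{111}+\frac{24}{114}\Big)\varphi_2\alpha_k\Big]U_k\le(1-\varphi_2\alpha_k)U_k\le U_{k+1}.$$

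This closes the induction. Together with (4), it proves Theorem 2. ∎

### 2.5. Solving the Recursion

It remains to deduce Theorem 1. If $\alpha_k\equiv\alpha$, then $K=t_\alpha$, and (7) and (10) give

$$U_k=\max\{\varphi_1c_1(1-\varphi_2\alpha)^{k-t_\alpha},\ \nu\alpha\}\qquad(k\ge K).$$

This proves part (1).

Now let $\alpha_k=\alpha/(k+h)^\xi$ with $\xi\in(0,1]$. For real $\tau\ge K$, put

$$\Phi(\tau)=\int_K^\tau\frac{\varphi_2\alpha}{(s+h)^\xi}\,ds,\qquad q(\tau)=\frac{\nu\alpha\,e^{\Phi(\tau)}}{(\tau+h)^\xi}.$$

The first term in each bound of parts (2) and (3) is exactly $\varphi_1c_1e^{-\Phi(k)}$. Because $1-\varphi_2\alpha_k\le e^{-\varphi_2\alpha_k}\le e^{\Phi(k)-\Phi(k+1)}$, iterating (7) gives

$$e^{\Phi(k)}U_k\le\max\Big\{\varphi_1c_1,\ \max_{K\le\tau\le k}q(\tau)\Big\}.$$

The derivative $q'(\tau)$ has the sign of $\varphi_2\alpha(\tau+h)^{1-\xi}-\xi$, which is nondecreasing in $\tau$. So $q$ attains its maximum over $[K,k]$ at an endpoint. By (10), $q(K)\le\varphi_1c_1$. Therefore

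$$E_k\le U_k\le\max\Big\{\varphi_1c_1e^{-\Phi(k)},\ \frac{\varphi_3c_2\alpha}{\varphi_2}\,\frac K{(k+h)^\xi}\Big\}.\tag{13}$$

Since $K=t_K\le t_k$, inequality (13) implies part (3). It also implies part (2c), where $1/\varphi_2\le\alpha/(\varphi_2\alpha-1)$. In parts (2a) and (2b), we have $\xi=1$ and $\varphi_2\alpha\le1$. Then $q$ is nonincreasing, so $E_k\le\varphi_1c_1e^{-\Phi(k)}$ with no second term. The proof of Theorem 1 is complete. ∎

## 3. Conclusion

We proved the finite-sample bounds of Chen et al. (2024) by splitting the error into two explicit sequences and comparing their joint norm with a scalar recursion. The constants $\varphi_1,\varphi_2,\varphi_3$ are unchanged for every admissible $\|\cdot\|_s$ and $\theta$. Consequently, the results those authors derive from Theorem 1, including the logarithmic dependence on the dimension for $\ell_\infty$-contractions and the guarantees for RL algorithms, can be based on the present proof. For diminishing step sizes, (13) removes the factor $t_k=\mathcal O(\log k)$ in favor of the constant $K$.
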